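# Bayesian Best-Arm Identification with Prior-Free Abstention: A Cascade of Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Hou and Tan showed that any abstention budget $\alpha>0$ makes the Bayes error of fixed-budget best-arm identification exponentially small in the sampling budget $T$. Their abstention rule is calibrated with the prior. We ask what remains when the $K\ge3$ arm means are known only to be i.i.d., so that the abstention budget must be respected under every prior.

We determine the optimal undetected error probability up to constant factors, for every $K$ and all but countably many $\alpha$. The transition at $\alpha=0$ is replaced by infinitely many transitions, at a set of budgets of order type $\omega^{K-2}$. The first occurs at $2\sqrt3-3$ for three arms, and at an explicit value tending to $2e^{-2}$ for many arms. Below it, abstention does not improve the forced-decision rate $T^{-1/2}$. Above it, the optimal rates involve iterated logarithms: for three arms they are successively $\sqrt{\log T}/T$, $\sqrt{\log\log T}/T$, and so on. If the prior is also known to be Gaussian or log-concave, the optimal error has order $T^{-1/2}(1+\alpha\sqrt T)^{-(K-2)}$.

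## 1 Introduction

### 1.1 Problem Overview and Motivation

In fixed-budget best-arm identification (BAI) with abstention, a learner takes $T$ samples from $K$ arms and then names an arm or declares the experiment inconclusive. Huang, Hou and Tan (2026a) study two ways of limiting inconclusive outcomes. If the abstention probability is bounded by $\alpha$ under one known prior, the Bayes error drops from order $T^{-1/2}$ to $e^{-\Theta(\alpha^2T)}$. If it is bounded at every instance, their two-arm analysis gives only a lower-order gain.

A common situation lies between these two. An experimenter regards the candidates as independent draws from one population but does not know that population. She still wants to promise that at most an $\alpha$ fraction of experiments will be inconclusive. *How small can the undetected error be under this promise?*

To recognize a near-tie, the learner needs a scale against which to measure the top-two gap. Without a prior, that scale has to come from the gaps among the losing arms. We determine how far this comparison can replace knowledge of the prior.

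### 1.2 Problem Formulation and Tie Complexity

Let $K\ge3$ and $d:=K-2$. The means $\mu_1,\dots,\mu_K$ are i.i.d. with law $P$, and arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards. We assume that $P$ has a bounded density $f$, with $f\ge f_0>0$ on some open interval $J$.

**Policies and Prior-Free Abstention.** A policy $\pi$ samples for $T$ rounds, possibly adaptively and at random, and outputs $\hat a\in[K]\cup\{?\}$. Write $\mathbb P_\mu$ for the law of the experiment at mean vector $\mu$. Under i.i.d. means with law $Q$, let $\mathcal A_T(\pi;Q)$ be the probability of abstaining and $\mathcal E_T(\pi;Q)$ the probability of naming a suboptimal arm. For a class $\mathcal P$ of laws on $\mathbb R$, define

$$\mathfrak E_T(\alpha;\mathcal P):=\inf\Big\{\mathcal E_T(\pi;P):\ \sup_{Q\in\mathcal P}\mathcal A_T(\pi;Q)\le\alpha\Big\}.$$

The known-prior problem is $\mathcal P=\{P\}$. We write $\mathfrak E_T^{\rm iid}(\alpha)$ when $\mathcal P$ consists of all laws. Since $\mu\mapsto\mathbb P_\mu(\hat a={?})$ is continuous, imposing the constraint only for finite Gaussian mixtures gives the same quantity. Unless stated otherwise, constants may depend on $K$, $P$ and $\alpha$.

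**Profiles and Rates.** Put $s_0:=\sqrt T$ and $s_{j+1}:=\sqrt{\max\{1,\log s_j^2\}}$. For large $T$, $s_j^2$ is the $j$-fold iterated logarithm of $T$. A *profile* is an integer vector $\mathbf r=(r_1,\dots,r_d)$ with $0\le r_1\le\dots\le r_d$. Its *depth*, *counts* and *rate* are

$$D:=r_d,\qquad R_j:=\#\{i:r_i\le j\},\qquad \rho_{\mathbf r}(T):=T^{-(K-1)/2}\,s_{r_1}\cdots s_{r_d}.$$

Profiles are well ordered lexicographically, with order type $\omega^d$. The successor of $\mathbf r$ is $\mathbf r^+:=(r_1,\dots,r_{d-1},r_d+1)$. If $\mathbf l<\mathbf r$ and $j$ is the first level at which their counts differ, then $\mathbf l$ has the larger count at $j$, and

$$s_j/s_{j+1}^{\,d}\ \le\ \rho_{\mathbf l}(T)/\rho_{\mathbf r}(T)\ \le\ s_j^{\,d}. \tag{1}$$

Thus later profiles have strictly faster rates, starting from $\rho_{\mathbf 0}(T)=T^{-1/2}$.

**Tie Complexity.** Order integer strings $x=(x_0,x_1,\dots)$ lexicographically, and call $(x_0,\dots,x_j)$ the *$j$-prefix* of $x$. Digit $j$ will record the position of a mean at scale $s_j/\sqrt T$.

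For a sample of $K$ strings, let $N_j+1$ be the number of distinct $j$-prefixes, with $N_{-1}=0$. The top is *tied at level $j$* if the largest $j$-prefix occurs at least twice. The sample *wins* for $\mathbf r$ if, for some $j$,

$$\text{the top is tied at level }j\quad\text{and}\quad (N_0,\dots,N_j)>_{\rm lex}(R_0,\dots,R_j). \tag{2}$$

The least such $j$ is the *winning level*. At that level, $N_j>R_j$ and $N_i=R_i$ for $i<j$. Define

$$\theta(\mathbf r):=\sup_H\ \mathbb P\big(K\text{ i.i.d. strings with law }H\text{ win for }\mathbf r\big),$$

where $H$ ranges over finitely supported laws. A tied top forces $N_j\le d$, so only the digits $0,\dots,D-1$ matter. By truncation, laws with infinite support give the same supremum.

### 1.3 Main Contributions and Results

We prove that the intervals $[\theta(\mathbf r),\theta(\mathbf r^+))$ are nonempty and partition $[0,1)$, and that

$$\boxed{\ \mathfrak E_T^{\rm iid}(\alpha)=\Theta\big(\rho_{\mathbf r}(T)\big)\qquad\text{whenever }\ \theta(\mathbf r)<\alpha<\theta(\mathbf r^+).\ }$$

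The upper bound is attained by uniform sampling with no knowledge of $P$. The lower bound holds even for adaptive policies designed for $P$.

For three arms we compute every threshold. The first phases are:

| Abstention budget | Order of $\mathfrak E^{\rm iid}_T(\alpha)$ |
|---|---|
| $0\le\alpha<0.4641\ldots$ | $1/\sqrt T$ |
| $0.4641\ldots<\alpha<0.6286\ldots$ | $\sqrt{\log T}/T$ |
| $0.6286\ldots<\alpha<0.7143\ldots$ | $\sqrt{\log\log T}/T$ |
| $0.7143\ldots<\alpha<0.7672\ldots$ | $\sqrt{\log\log\log T}/T$ |

For four arms, this entire infinite sequence of rates is exhausted at a budget strictly below one. It is followed by $T^{-3/2}\log T$, then $T^{-3/2}\sqrt{\log T\,\log\log T}$, and so on through infinitely many further sequences.

We also compute the first threshold for every $K$. It always exceeds $2e^{-2}$, so a learner who abstains at most 27% of the time under every prior cannot beat the order $T^{-1/2}$. Finally, we solve the problem for priors of known shape, and show that the cascade is unchanged for other reward models, including Bernoulli rewards.

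### 1.4 Related work

**Bayesian Best-Arm Identification.** Near-ties govern the Bayes risk in the work of Atsidakou et al. (2023) and Komiyama et al. (2024). The abstention model is due to Huang, Hou and Tan (2026a), who later treated its fixed-confidence version (2026b). Both of their papers constrain abstention either under a known prior or at every instance. We know of no earlier analysis of the constraint over all i.i.d. priors. Our lower bound follows them in restricting attention to a part of the prior near ties, but it uses a nested family of scales.

**Abstention under Model Uncertainty.** Reject and erasure options go back to Chow (1970) and Forney (1968). Merhav and Feder (2006) study erasure decoding for an unknown channel. Angelopoulos et al. (2021) obtain distribution-free guarantees for selective prediction from calibration data, which our learner does not have. Minimizing a Bayes risk under a worst-case constraint follows Hodges and Lehmann (1952).

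**Packing Densities.** Our first threshold is an extremal problem of the kind used by Price (1997) to pack layered permutations. The value $2\sqrt3-3$ is the packing density of the pattern 132, due to Stromquist and to Galvin and Kleitman; see Sliačan and Stromquist (2018). Our three-arm recursion iterates the standard argument of removing the top layer. For four arms we use a theorem of Albert et al. (2002). For $K\ge5$ our formula has the same form as that of Bastos and Coregliano (2016), but it falls outside their hypotheses, so we prove it.

## 2 Algorithm and Error Analysis

### 2.1 The Algorithm MGA

Multiscale Gap Abstention, $\mathrm{MGA}(\mathbf r,\Lambda)$, applies condition (2) to the observed gaps. Its inputs are a profile $\mathbf r$ of depth $D$ and a constant $\Lambda>D$.

> **Algorithm 1: $\mathrm{MGA}(\mathbf r,\Lambda)$**
>
> 1. Pull each arm $n=\lfloor T/K\rfloor$ times, and let $Y_i$ be $\sqrt n$ times the sample mean of arm $i$.
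> 2. Sort $Y_{(1)}\ge\dots\ge Y_{(K)}$ and set $g_i=Y_{(i)}-Y_{(i+1)}$.
> 3. For $0\le j<D$, set $b_j=\sqrt{8d}\,s_{j+1}$ and $\widehat N_j=\#\{i\ge2:g_i>\Lambda b_j\}$.
> 4. Abstain if, for some $j<D$, both $g_1\le b_j$ and $(\widehat N_0,\dots,\widehat N_j)>_{\rm lex}(R_0,\dots,R_j)$.
> 5. Otherwise, name the arm with the largest $Y_i$.

### 2.2 Upper Bound Analysis

**Theorem 1 (Upper Bound for MGA).** *Suppose $\alpha>\theta(\mathbf r)$, and choose $\Lambda>D$ with $\alpha(1-D/\Lambda)\ge\theta(\mathbf r)$. Then $\mathrm{MGA}(\mathbf r,\Lambda)$ abstains with probability at most $\alpha$ under every i.i.d. prior and for every $T\ge K$. Moreover, $\mathcal E_T(\mathrm{MGA};P)=O(\rho_{\mathbf r}(T))$.*

The theorem follows at once from the next two lemmas, which are proved in Appendix A.

**Lemma 2 (Prior-Free Calibration).** *For every law $Q$ and every $T\ge K$, we have $(1-D/\Lambda)\,\mathcal A_T(\mathrm{MGA};Q)\le\theta(\mathbf r)$.*

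**Lemma 3 (Multiscale Error Bound).** *For fixed $\mathbf r$ and $\Lambda$, we have $\mathcal E_T(\mathrm{MGA};P)=O(\rho_{\mathbf r}(T))$.*

## 3 Lower Bounds

**Theorem 4 (Lower Bound for Prior-Free Abstention).** *If $\alpha<\theta(\mathbf r^+)$, then*

$$\liminf_{T\to\infty}\ \mathfrak E_T^{\rm iid}(\alpha)/\rho_{\mathbf r}(T)>0.$$

The proof is in Appendix B. Informally, a policy with error well below $T^{-1/2}$ must abstain at nearly every top-two tie whose other gaps are large. A change of measure spreads this abstention over a band of width $\sqrt{\log T/T}$. A prior can place a whole cluster of atoms inside such a band. Ties within the cluster then generate bands of width $\sqrt{\log\log T/T}$, and the process repeats. Each nested scale consumes more of the abstention budget.

**Corollary 5 (Tight Rates and Optimality of MGA).** *If $\theta(\mathbf r)<\alpha<\theta(\mathbf r^+)$, then $\mathfrak E_T^{\rm iid}(\alpha)=\Theta(\rho_{\mathbf r}(T))$, and MGA attains this order.*

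## 4 The Phase Diagram

The next theorem, proved in Appendix C, shows that every rate $\rho_{\mathbf r}$ occurs and that Corollary 5 omits only the thresholds themselves.

**Theorem 6 (Structure of the Thresholds).** *The map $\theta$ is strictly increasing, and the intervals $[\theta(\mathbf r),\theta(\mathbf r^+))$ partition $[0,1)$. In particular, the thresholds have order type $\omega^{K-2}$.*

Let $\alpha_K:=\theta(0,\dots,0,1)$ be the first positive threshold.

**Theorem 7 (Explicit Thresholds).** *For $K=3$, we have $\theta(0)=0$ and*

$$4\theta(r)\big(\theta(r)-\theta(r-1)\big)=3\big(1-\theta(r)\big)^2,\qquad r\ge1.$$

*In particular, $\alpha_3=2\sqrt3-3$. For $K\ge4$,*

$$\alpha_K=\frac{2(K-1)}{K}\Big(1-\frac2K\Big)^{K-2}>2e^{-2}.$$

The proof is in Appendix D.

**Corollary 8 (When Abstention Improves the Rate).** *We have $\mathfrak E_T^{\rm iid}(\alpha)=o(T^{-1/2})$ if and only if $\alpha\ge\alpha_K$.*

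*Proof.* Theorems 1 and 4 cover $\alpha\ne\alpha_K$. At $\alpha=\alpha_K$, run MGA with profile $(0,\dots,0,1)$ and budget $\alpha/(1-\varepsilon)$, but skip Step 4 with probability $\varepsilon$. This policy is feasible. By Lemma 3, applied to this profile and to $\mathbf 0$, its error is at most $C\varepsilon T^{-1/2}+o(T^{-1/2})$, with $C$ independent of $\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## 5 Extensions to Other Priors and Rewards

A shape restriction rules out nested clusters. The cascade then disappears, but the error remains polynomial.

**Theorem 9 (Known Shape, Unknown Scale).** *Suppose $\mathcal P$ consists of log-concave laws and contains every Gaussian law. Fix $\bar\alpha<1$. For large $T$, uniformly in $\alpha\in[0,\bar\alpha]$,*

$$\mathfrak E_T(\alpha;\mathcal P)=\Theta\Big(T^{-1/2}\big(1+\alpha\sqrt T\big)^{-(K-2)}\Big).$$

The proof, in Appendix E, uses the classical device of studentizing by a range. For fixed $\alpha>0$ the rate is $T^{-(K-1)/2}$, so each additional arm improves it by a factor $T^{-1/2}$.

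The cascade itself does not depend on Gaussian rewards.

**Theorem 10 (General Rewards).** *Let $(\nu_\mu)_{\mu\in I}$ be 1-sub-Gaussian reward laws indexed by their means, with all priors supported on $I\supseteq J$. Suppose that*

$$1+\chi^2(\nu_\mu\|\nu_{\mu'})\le e^{C_0(\mu-\mu')^2}\qquad\text{for }\mu,\mu'\in J.$$

*Then Theorems 1 and 4 hold with the same thresholds and rates.*

*Proof.* Appendix A uses only independence and sub-Gaussian tails. In Appendix B, all means lie in $J$, and the factor $e^{a^2/2}$ becomes $e^{C_0a^2/2}$. The argument is unchanged after also requiring $B\delta\le1/(4\sqrt{C_0})$. ∎

Bernoulli rewards satisfy these hypotheses when the closure of $J$ lies in $(0,1)$. The theorem therefore covers Beta–Bernoulli arms with both Beta parameters at least one.

## 6 Conclusion

When the abstention budget must hold for every i.i.d. prior, the polynomial-to-exponential transition is replaced by a well-ordered cascade of polynomial and iterated-logarithmic improvements. The critical budgets depend only on the number of arms. We have not determined the leading constants, or the exact order at the countably many positive thresholds, where Theorems 1 and 4 give unmatched bounds.

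## Appendix A. Proof of Theorem 1

### A.1 Abstention Guarantee

*Proof of Lemma 2.* We use randomly shifted grids, a standard device in geometric approximation (e.g., Arora, 1998). Let $U_0,\dots,U_{D-1}$ be uniform on $[0,1]$, independent of each other and of the experiment. Encode a real number $y$ by the digits

$$x_j(y):=\big\lfloor y/(\Lambda b_j)+U_j\big\rfloor,\qquad 0\le j<D.$$

Under $Q$, the variables $Y_1,\dots,Y_K$ are i.i.d. Given the shifts, their strings are also i.i.d., so they win with probability at most $\theta(\mathbf r)$.

The encoding is nondecreasing, and a gap exceeding $\Lambda b_i$ changes digit $i$. Hence $N_i\ge\widehat N_i$ for all $i<D$.

Now fix data on which Step 4 applies with level $j$. For $i\le j$, digit $i$ separates $Y_{(1)}$ from $Y_{(2)}$ with probability $g_1/(\Lambda b_i)\le1/\Lambda$, because $g_1\le b_j\le b_i$. With probability at least $1-D/\Lambda$, the top is therefore tied at level $j$, and then (2) holds. Averaging over the data proves the lemma. ∎

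### A.2 Error Guarantee

Put $\zeta:=2\max_i|Y_i-\sqrt n\mu_i|$ and $\Gamma_i:=\sqrt n(\mu_{(i)}-\mu_{(i+1)})$. Order statistics are 1-Lipschitz in the supremum norm, so $|\Gamma_i-g_i|\le\zeta$. If the empirical leader is suboptimal, then $g_1\le\zeta$.

For every $\mu$, every $t\ge0$ and every $S\subseteq[K-1]$,

$$\mathbb P_\mu(\zeta\ge t)\le2Ke^{-t^2/8},\qquad \mathbb P(\Gamma_i\le u_i\ \ \forall i\in S)\le K!\prod_{i\in S}\frac{\|f\|_\infty u_i}{\sqrt n}. \tag{3}$$

The second bound follows by fixing the order of the arms and revealing their means one at a time.

*Proof of Lemma 3.* For $2\le i\le K-1$, let $l_i$ be the least $j<D$ with $g_i>\Lambda b_j$, or $D$ if there is none. If $l_i\ge1$, then $g_i\le\Lambda\sqrt{8d}\,s_{l_i}$. Sorting the $l_i$ gives a profile $\mathbf l$ whose count at each level $j<D$ is $\widehat N_j$.

Fix one of the finitely many vectors $(l_i)$ and an integer $t\ge1$. An undetected error with these levels and with $\zeta\in[t-1,t)$ requires $\Gamma_1\le2t$, and $\Gamma_i\le Cts_{l_i}$ whenever $l_i\ge1$. By (3) and $s_0=\sqrt T$, its probability is at most

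$$C\rho_{\mathbf l}(T)\,t^{K-1}e^{-(t-1)^2/8}. \tag{4}$$

If $\mathbf l\ge\mathbf r$, then summing over $t$ and using (1) gives $O(\rho_{\mathbf r}(T))$.

If $\mathbf l<\mathbf r$, let $j<D$ be the first level at which the counts differ. Since the algorithm did not abstain, $b_j<g_1\le\zeta<t$. Summing (4) over $t>b_j$ gives at most

$$C\rho_{\mathbf l}(T)e^{-b_j^2/16}\le C\rho_{\mathbf l}(T)s_j^{-d}\le C\rho_{\mathbf r}(T),$$

where the last step uses (1). ∎

## Appendix B. Proof of Theorem 4

### B.1 Small Error Forces Abstention Near Ties

**Lemma 11 (Near-Tie Inequality).** *Let $\mu,\mu^1,\mu^2$ be jointly distributed mean vectors with $\|\mu-\mu^k\|_\infty\le a/\sqrt T$ for $k=1,2$. Suppose that $\mu^1$ and $\mu^2$ have different unique best arms, lie in $J^K$, and have densities at most $M$. Then every policy satisfies*

$$\mathbb E\big[\mathbb P_\mu(\hat a\ne{?})\big]\le2e^{a^2/2}\big(Mf_0^{-K}\,\mathcal E_T(\pi;P)\big)^{1/2}.$$

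*Proof.* Let $e(\mu')$ be the undetected error probability at $\mu'$, and fix the three vectors. Under $\mathbb P_{\mu^k}$, each of the $T$ factors of $d\mathbb P_\mu/d\mathbb P_{\mu^k}$ has conditional second moment at most $e^{a^2/T}$. Cauchy–Schwarz therefore gives $\mathbb P_\mu(E)\le e^{a^2/2}\mathbb P_{\mu^k}(E)^{1/2}$ for every event $E$.

Any named arm is wrong under $\mu^1$ or under $\mu^2$, so

$$\mathbb P_\mu(\hat a\ne{?})\le e^{a^2/2}\big(e(\mu^1)^{1/2}+e(\mu^2)^{1/2}\big).$$

Finally, $\mathbb E\,e(\mu^k)\le M\int_{J^K}e\le Mf_0^{-K}\mathcal E_T(\pi;P)$. Jensen's inequality completes the proof. ∎

### B.2 A Random Hierarchical Prior

Choose a finitely supported law $H$ that wins for $\mathbf r^+$ with probability $w>\alpha$. The counts of $\mathbf r^+$ are $R_j$ for $j<D$, then $d-1$ at level $D$, and $d$ afterwards. Only the digits $0,\dots,D$ matter, and we may assume that they lie in $[m]$.

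Put $B:=2(2m+1)$. Fix $z\in J$ and $\delta>0$ with $z+B\delta\in J$ and $B\delta\le1/4$. Attach to every prefix $v$ an independent uniform variable $U_v\in[0,1]$, and define

$$\iota_j(x):=z+\frac{\delta}{\sqrt T}\sum_{i=0}^js_i\big(2x_i+U_{(x_0,\dots,x_i)}\big),\qquad 0\le j\le D.$$

Since $s_{i+1}/s_i\to0$, for large $T$ each $\iota_j$ preserves the order of $j$-prefixes and takes values in $[z,z+B\delta]$. In addition,

$$0\le\iota_D-\iota_j\le B\delta s_{j+1}/\sqrt T,\qquad j<D. \tag{5}$$

Let $Q_U$ be the image of $H$ under $\iota_D$. A feasible policy $\pi$ satisfies $\mathcal A_T(\pi;Q_U)\le\alpha$ for every value of $U$.

### B.3 Abstention on Winning Samples

Fix a sample from the support of $H$ that wins for $\mathbf r^+$ at level $j\le D$. Relabel it so that $x^1\ge\dots\ge x^K$. With further independent uniform variables $W_i\in[0,1]$, put

$$\mu_i:=\iota_D(x^i),\qquad \mu^k_i:=\iota_j(x^i)+\frac{W_i+2\cdot\mathbf 1\{i=k\}}{\sqrt T},\qquad k=1,2.$$

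The top is tied at level $j$, so arm $k$ is the unique best arm of $\mu^k$. Both $\mu^k$ lie in $J^K$ for large $T$.

To bound the density of $\mu^k$, reveal successively the variables entering coordinates $1,\dots,K$. The first coordinate has density at most $1/\delta$. For $i\ge2$ there are two cases.

- Suppose $x^{i-1}$ and $x^i$ first differ at a digit $l\le j$. Then the $l$-prefix of $x^i$ has not appeared before, and its uniform variable bounds the conditional density by $\sqrt T/(\delta s_l)$. For each $l\le j$, this occurs for exactly $N_l-N_{l-1}$ indices $i$.
- Otherwise, $W_i$ bounds the conditional density by $\sqrt T$.

Hence the density is at most

$$M:=\delta^{-K}T^{(K-1)/2}\prod_{l\le j}s_l^{-(N_l-N_{l-1})}.$$

If $j=D$, then $N_l=R_l$ for $l<D$ and $N_D=d=R_D$. Thus $M\rho_{\mathbf r}(T)=\delta^{-K}$, and Lemma 11 applies with $a=3$.

If $j<D$, then $N_l=R_l$ for $l<j$ and $N_j>R_j$. Thus $M\rho_{\mathbf r}(T)\le\delta^{-K}s_{j+1}^d/s_j$. By (5), Lemma 11 applies with $a=3+B\delta s_{j+1}$, for which

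$$e^{a^2/2}\le e^{9+s_{j+1}^2/16}=e^9s_j^{1/8}.$$

The product $s_j^{1/8}(s_{j+1}^d/s_j)^{1/2}$ tends to zero.

In both cases, for large $T$ and a constant $C$ independent of $\pi$,

$$\mathbb E\big[\mathbb P_\mu(\hat a\ne{?})\big]\le C\sqrt{\mathcal E_T(\pi;P)/\rho_{\mathbf r}(T)}.$$

Summing over the finitely many winning samples gives

$$\alpha\ \ge\ \mathbb E\,\mathcal A_T(\pi;Q_U)\ \ge\ w\Big(1-C\sqrt{\mathcal E_T(\pi;P)/\rho_{\mathbf r}(T)}\Big).$$

Therefore $\mathcal E_T(\pi;P)\ge C^{-2}(1-\alpha/w)^2\rho_{\mathbf r}(T)$. ∎

## Appendix C. Proof of Theorem 6

Clearly $\theta(\mathbf 0)=0$. Increasing a profile decreases its count sequence lexicographically, so $\theta$ is nondecreasing by (2).

**Step 1: Strict increase.** Fix $\mathbf r$ and $H$. For $j<D$, say that a sample *survives* level $j$ if its top is tied there and $N_i=R_i$ for all $i\le j$. Let $v_j$ be the probability of this event, with $v_{-1}=1$. Let $w_j$ be the probability of winning at level $j$.

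Modify $H$ by drawing digit $j$ independently and uniformly from $[K]$, and condition on surviving level $j-1$. With probability at least $K^{-K}$, two strings with the largest $(j-1)$-prefix receive digit $K$ and the others receive distinct smaller digits. The top is then tied at level $j$, and $N_j=d$. Wins at earlier levels are unaffected. Consequently,

$$\theta(\mathbf r)\ge\sum_{i<j}w_i+K^{-K}v_{j-1}\quad(j<D),\qquad \theta(\mathbf r^+)\ge\sum_{i<D}w_i+K^{-K}v_{D-1}. \tag{6}$$

We next show that

$$v_j\ge\big(w_j/(K2^K)\big)^K,\qquad j<D. \tag{7}$$

Draw $R_j+1$ strings from $H$. Let $E$ be the event that they have exactly $R_i+1$ distinct $i$-prefixes for each $i\le j$, and let $h$ be the $H$-mass of their largest $j$-prefix.

A sample winning at level $j$ contains $R_j+1$ strings satisfying $E$, together with another string sharing their largest $j$-prefix. To find them, take a top string and one representative of every other $(j-1)$-prefix, then add strings with new $j$-prefixes. A union bound gives $w_j\le K2^K\,\mathbb E[\mathbf 1_Eh]$.

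Conversely, if the first $R_j+1$ strings satisfy $E$ and all the remaining strings share their largest $j$-prefix, the sample survives level $j$. Thus $v_j\ge\mathbb E[\mathbf 1_Eh^K]$, and Jensen's inequality yields (7).

Take a sequence of laws approaching $\theta(\mathbf r)$ along which all $v_j$ and $w_j$ converge, and use the same symbols for the limits. A sample winning after level $j$ survives level $j$. Hence (6) gives

$$K^{-K}v_{j-1}\le w_j+\dots+w_{D-1}\le w_j+v_j,\qquad j<D.$$

By (7), $v_j=0$ would imply $w_j=0$, and hence $v_{j-1}=0$. Since $v_{-1}=1$, we obtain $v_{D-1}>0$. The second inequality in (6) now gives $\theta(\mathbf r^+)>\theta(\mathbf r)$.

**Step 2: Continuity at limit profiles.** Suppose $\mathbf r$ is neither $\mathbf 0$ nor a successor. Then $d\ge2$ and $r_{d-1}=r_d=D\ge1$, so $k:=R_{D-1}\le d-2$. For $L\ge D$, define

$$\mathbf r^{(L)}:=(r_1,\dots,r_k,D-1,L,\dots,L)<\mathbf r.$$

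Its counts equal $R_j$ for $j<D-1$, and equal $k+1<d$ for $D-1\le j<L$.

Given $H$ and an integer $m$, keep the digits $0,\dots,D-1$ and replace the rest by $\tau$ ones followed by zeros. If the retained prefix is the $a$-th smallest in the support, draw $\tau$ uniformly from $\{(a-1)m+1,\dots,am\}$. The new strings are ordered by $\tau$. With probability at least $1-K^2/m$, the $K$ values of $\tau$ are distinct.

Suppose they are distinct and the original sample wins for $\mathbf r$. A win before level $D-1$ is also a win for $\mathbf r^{(L)}$. If the win is at level $D-1$, then $N_i\ge k+1$ for all $i\ge D-1$. Let $\tau_{(2)}$ be the second largest value of $\tau$. At level $j=D-1+\tau_{(2)}$, the top two strings are tied and there is no other tie, so $N_j=d$. The new sample therefore wins for $\mathbf r^{(L)}$ once $L$ exceeds every possible $j$.

Letting $m\to\infty$ and optimizing over $H$ gives $\sup_{\mathbf l<\mathbf r}\theta(\mathbf l)=\theta(\mathbf r)$.

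**Step 3: Exhaustion.** The same construction with no retained digits shows that $\theta(L,\dots,L)\to1$. Given $\alpha\in[0,1)$, there is thus a least profile whose threshold exceeds $\alpha$. It is not $\mathbf 0$, so by Step 2 it is a successor $\mathbf r^+$. Hence $\theta(\mathbf r)\le\alpha<\theta(\mathbf r^+)$. ∎

## Appendix D. Proof of Theorem 7

### D.1 Three Arms

Let the largest value of digit $0$ have mass $p$, and put $q=1-p$. Consider how many of the three strings have this digit.

- If exactly two do, the sample wins.
- If exactly one does, it loses.
- If all three do, the remaining digits pose the problem for $r-1$.
- If none does, the conditional law on the smaller digits poses the problem for $r$ again.

The two conditional laws can be chosen separately. Hence $\beta=\theta(r)$ satisfies

$$3p^2q+p^3\theta(r-1)+q^3\beta\le\beta\qquad\text{for all }p\in(0,1].$$

Conversely, induction on the number of values of digit $0$ shows that every such $\beta$ is at least $\theta(r)$. Since $1-q^3=p^3+3p^2q+3pq^2$, the condition reads

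$$\big(\beta-\theta(r-1)\big)p^2-3(1-\beta)pq+3\beta q^2\ge0.$$

The least admissible $\beta$ makes the discriminant vanish, which is the stated recursion.

### D.2 The First Threshold for $K\ge4$

For a finitely supported law $H$ on $\mathbb Z$, let $w(H)$ be the probability that the two largest of $K$ draws are equal and there is no other tie. Then $\alpha_K=\sup_Hw(H)$. The claimed value is

$$c_K:=\max_p\binom K2p^2(1-p)^{K-2},$$

attained at $p=2/K$. Placing an atom of this mass above many equal small atoms shows that $\alpha_K\ge c_K$.

For $K=4$, consider permutations made of an increasing sequence of decreasing blocks, with relative block sizes given by $H$. Their limiting density of the pattern 1243 is $w(H)$. Albert et al. (2002) proved that the largest limiting density of this pattern is $3/8=c_4$.

For $K\ge5$, we prove $w(H)\le c_K$ by induction on the number of atoms. A single atom gives $w=0$. Otherwise, let $p$ be the top mass, $q=1-p$, and $H'$ the conditional law on the other atoms. Set

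$$b:=\binom K2p^2q^{K-2},\qquad \lambda:=\binom{K-2}2\Big/\binom K2.$$

By symmetry, the first $K-2$ of $K$ draws from $H'$ contain a tie with probability at least $\lambda w(H')$. Hence

$$w(H)\le b\big(1-\lambda w(H')\big)+q^Kw(H').$$

The right side is affine in $w(H')\in[0,c_K]$, and equals $b\le c_K$ at zero. With $u=p/q$, the bound at the other endpoint is equivalent to

$$\varphi_K(u):=\frac{(1+u)^K-1}{\binom K2u^2}\ \ge\ \frac1{c_K}-\lambda. \tag{8}$$

For $K=5$, the right side is $625/216-3/10<2.6$. Using $u^2\ge u-1/4$,

$$10\varphi_5(u)\ge5/u+15u+8.75\ge2\sqrt{75}+8.75>26.$$

For $K\ge6$, the expansion

$$\varphi_K\Big(\frac v{K-1}\Big)=\frac2v+1+\sum_{j\ge3}\frac{2v^{j-2}}{j!}\prod_{i=2}^{j-1}\frac{(K-i)_+}{K-1}$$

shows that $\inf\varphi_K$ is nondecreasing in $K$. Bounding $u^2$ and $u^3$ by their tangents at $0.4$ gives

$$15\varphi_6(u)\ge6/u+34.88u+11.832>40.7.$$

So the left side of (8) exceeds $2.71$. For the right side, put $y=1/(K-1)\le1/5$. Then

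$$\frac1{c_K}=\frac{1-y}2\Big(\frac{1+y}{1-y}\Big)^{1/y}\le(1-y)\frac{e^2}2\exp\Big\{\frac{2y^2}{3(1-y^2)}\Big\}, \tag{9}$$

which is at most $(1-y)(3.695+2.63y^2)$. Also,

$$\lambda=(1-y)\frac{1-2y}{1+y}\ge(1-y)(1-3y+2.5y^2).$$

Thus $1/c_K-\lambda\le2.695+0.305y-2.87y^2<2.71$, which proves (8).

Finally, (9) holds for every $K\ge4$, and its right side is less than $e^2/2$. Hence $c_K>2e^{-2}$. ∎

## Appendix E. Proof of Theorem 9

Constants in this appendix do not depend on $\alpha$.

### E.1 Upper Bound

Sample as in Algorithm 1. With $\varepsilon:=\alpha/(2K^{3/2})$, abstain if $g_1<\varepsilon(Y_{(2)}-Y_{(K)})$, and otherwise name the empirical leader.

Convolution preserves log-concavity, so under any $Q\in\mathcal P$ the $Y_i$ are i.i.d. and log-concave. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). The expected range of at most $K$ such variables is at most $\sigma\sqrt{2K}$.

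Abstention with leader $k$ requires $Y_k$ to lie in an interval determined by the other variables, whose length is $\varepsilon$ times their range. The abstention probability is therefore at most $K\varepsilon\sqrt{2K}\le\alpha$.

An undetected error with $\zeta\in[t-1,t)$ requires $\Gamma_1\le2t$. If $\alpha>0$, it also requires $\Gamma_i\le2t/\varepsilon$ for all $i\ge2$. Applying (3) and summing over $t$ gives

$$\mathcal E_T\le CT^{-1/2}\min\{1,(\alpha\sqrt T)^{-d}\}.$$

### E.2 Lower Bound

Choose a compact interval $J'$ and $\sigma_0>0$ such that the closed $3\sigma_0$-neighborhood of $J'$ lies in $J$. Let $\nu$ be uniform on $J'$, and let $G\sim\mathcal N(0,I_K)$ be independent of $\nu$. For $\sigma\in[T^{-1/2},\sigma_0]$, put $\mu=\nu\mathbf 1+\sigma G$. A feasible policy abstains with probability at most $\alpha$ under this mixture of Gaussian priors, and $\mu$ has density at most $\sigma^{-(K-1)}/|J'|$.

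The event

$$F:=\big\{G_1,G_2\in[0,1],\ \ |G_1-G_2|\le1/(\sigma\sqrt T),\ \ G_i\in[-1,0]\text{ for }i\ge3\big\}$$

has probability at least $\gamma/(\sigma\sqrt T)$, where $\gamma:=(2\pi e)^{-K/2}$.

If $\alpha\le\gamma/2$, choose $\sigma=\min\{\sigma_0,\gamma/(2\alpha\sqrt T)\}$, so that $\mathbb P(F)\ge2\alpha$. Conditional on $F$, the policy names an arm with probability at least $1/2$, and $\mu$ has density at most $C\sqrt T\sigma^{-d}$. Apply Lemma 11 with $\mu^k=\mu+2\mathbf e_k/\sqrt T$, where $\mathbf e_k$ is the $k$-th coordinate vector. This gives $\mathcal E_T\ge cT^{-1/2}\sigma^d$, which is the required bound.

If $\alpha>\gamma/2$, letting the variance of a Gaussian prior tend to zero shows that $\mathbb P_{\nu\mathbf 1}(\hat a={?})\le\alpha$. Apply Lemma 11 with $\mu=\nu\mathbf 1$ and $\mu^k=\mu+(W+2\mathbf e_k)/\sqrt T$, where $W$ is uniform on $[0,1]^K$. The densities are at most $T^{(K-1)/2}/|J'|$, so $\mathcal E_T\ge c(1-\bar\alpha)^2T^{-(K-1)/2}$. ∎

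## References

- Albert, M. H., Atkinson, M. D., Handley, C. C., Holton, D. A. and Stromquist, W. (2002). On packing densities of permutations. *Electron. J. Combin.* 9.
- Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I. and Lei, L. (2021). Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.
- Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45.
- Atsidakou, A., Katariya, S., Sanghavi, S. and Kveton, B. (2023). Bayesian fixed-budget best-arm identification. Preprint.
- Bastos, J. de O. and Coregliano, L. N. (2016). Packing densities of layered permutations and the minimum number of monotone sequences in layered permutations. arXiv:1510.07312.
- Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16.
- Forney, G. D. (1968). Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inform. Theory* 14.
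- Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026a). Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026b). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.* 49.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Merhav, N. and Feder, M. (2006). Universal decoding with an erasure option. arXiv:cs/0604069.
- Price, A. (1997). *Packing Densities of Layered Patterns.* PhD thesis, University of Pennsylvania.
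- Sliačan, J. and Stromquist, W. (2018). Improving bounds on packing densities of 4-point permutations. arXiv:1704.02959.
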